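# On the Necessity of Neural Collapse in Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether few-shot transfer to unseen classes requires neural collapse. Known bounds control the few-shot error of a $p$-dimensional feature map by its class-distance normalized variance (CDNV), and at best tolerate a CDNV of order $p$. We show that, for one-shot learning, a converse appears exactly when the number $k$ of target classes reaches order $p^{3/2}$. For $k\le cp^{3/2}$, we construct a distribution over classes on which a $p$-dimensional feature map has arbitrarily small constant error, although **every** feature map, of any dimension, has CDNV superpolynomial in $p$. The same holds for the directional CDNV of every feature map of polynomial dimension. For $k\ge Cp^{3/2}$, any constant error below $1/4$ implies that the features can be re-embedded with pooled CDNV $O(p)$, and this is optimal up to a factor $\log k$.

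## 1 Introduction

A network trained to classify many classes often provides features on which new classes can be learned from one or a few examples. Galanti, György and Hutter (2022) explain this through neural collapse (Papyan et al., 2020), the concentration of features around their class means. They show that a small CDNV carries over from source classes to new classes. Their Proposition 5 then bounds the $k$-class, $n$-shot error of the nearest-mean classifier by

$$16(k-1)\Big(\frac1s+\frac1n\Big)\cdot(\text{average CDNV}),$$

where $s=1$ in general and $s=p$ for spherically symmetric features in $\mathbb R^p$.

Can this explanation be improved to a characterization? A particular feature map may transfer well despite a large CDNV, for example because it carries variance in irrelevant directions. This is a weak objection, since another map might remove that variance. The substantial question is whether successful transfer implies that *some* feature map clusters the classes, even to the modest degree needed in the spherical case.

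**Contributions.** Let $\Gamma_\delta(p,k)$ be the largest value of the best achievable pooled CDNV, among class distributions on which some $p$-dimensional feature map has $k$-class one-shot error at most $\delta$. For fixed $\delta\in(0,1/4)$ and large $p$, we prove

$$
\begin{aligned}
\Gamma_\delta(p,k)&\ \ge\ \exp\!\Big(\frac{c\log^2p}{(\log\log p)^3}\Big) &&\text{if } 2\le k\le c\,p^{3/2},\\[2pt]
\frac{c\,p}{\log k}-\frac12\ \le\ \Gamma_\delta(p,k)&\ \le\ C\,p &&\text{if } k\ge C\,p^{3/2},
\end{aligned}\tag{1}
$$

where $c,C>0$ depend only on $\delta$. The first line exhibits transfer that CDNV bounds cannot explain after any change of representation. The second shows that the number of classes in this example is optimal up to a constant factor. It needs no assumption on the norms, tails or symmetry of the features. We also give an example with several shots, which covers every fixed $k$ and $n$.

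Sections 2 and 3 introduce the model and the measures of collapse. Section 4 states the main results, and Section 5 discusses their limits. All proofs are in the appendices.

### 1.1 Other Related Work

Galanti et al. (2023) observe that the nearest-mean error of a given map can vanish while its CDNV is positive. Luthra et al. (2025, 2026) obtain sharper guarantees from the *directional* CDNV, which counts only variance along the line joining two class means. They give examples in which it is small while the CDNV is large. Sorscher et al. (2022) show how high dimension compensates for large within-class variance, and Hui et al. (2022) show that collapse can harm transfer to finer labels. These separations concern a given representation. Ours holds for all representations at once and also covers the directional CDNV.

Our proofs use several known ideas. Parity on $d$ bits can be tested on most inputs by a polynomial of degree about $\sqrt d$ (Aspnes et al., 1994). Alman and Williams (2017) use interpolation on typical inputs to approximate the inner-product matrix in low rank, and a similar quadratic gap drives the statistical query bounds of Diakonikolas and Kane (2022). The exponent $3/2$ is familiar in coding theory, from the small Kasami codes (Kasami, 1966) and from third-moment bounds (Sidelnikov, 1971; Levenshtein, 1998; see also Barg et al., 2021). We also use reweightings in the style of Sinkhorn (1964) and Maronna (1976).

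Two ingredients are developed here. One is a multipartite version of the Kasami code, which lets Euclidean nearest neighbors simulate an indefinite kernel. The other is a third-moment argument for arbitrary feature distributions, in which the nearest-neighbor scale may vary from point to point.

## 2 Problem Setup

A class is a distribution $P$ on an instance space $\mathcal X$. As in Galanti et al. (2023), classes are drawn independently from a distribution $\mathcal D$. For a feature map $g$, write

$$\mu_g(P)=\mathbb E_{x\sim P}[g(x)],\qquad \mathrm{Var}_g(P)=\mathbb E_{x\sim P}\|g(x)-\mu_g(P)\|^2.$$

A finite sample is identified with its empirical distribution.

To form a target task, draw $P_1,\dots,P_k\sim\mathcal D$, support sets $S_c\sim P_c^n$, and a query $x\sim P_1$. The transfer error of $f:\mathcal X\to\mathbb R^p$ is

$$\mathrm{Err}_{k,n}(f)=\Pr\big[\exists c\ne1:\ \|f(x)-\mu_f(S_c)\|\le\|f(x)-\mu_f(S_1)\|\big].$$

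Thus ties count as errors. We impose no restriction on how feature maps are obtained, so our lower bounds apply to every architecture and any amount of source data.

**Notation.** Let $M=\mathbb E_{P\sim\mathcal D}[P]$ be the law of one sample, and $\nu=\mathbb E_{P\sim\mathcal D}[P\otimes P]$ the law of two samples from one class. Two samples from independent classes have law $M\otimes M$. We write $z_\pm=\max(\pm z,0)$ and $[q]=\{1,\dots,q\}$. Logarithms are natural unless a base is shown.

## 3 Neural Collapse

The CDNV of two classes is

$$V_g(P,P')=\frac{\mathrm{Var}_g(P)+\mathrm{Var}_g(P')}{2\|\mu_g(P)-\mu_g(P')\|^2}.$$

We also consider its best-direction and pooled versions,

$$V^{\rm dir}_g(P,P')=\inf_u V_{\langle u,g\rangle}(P,P'),\qquad 
\overline V_g=\frac{\mathbb E_P[\mathrm{Var}_g(P)]}{\mathbb E_{P,P'}\|\mu_g(P)-\mu_g(P')\|^2}.$$

A ratio with zero denominator is infinite. The quantity $V_g^{\rm dir}$ is at most the average of the two directional CDNVs of the pair. The quantity $\overline V_g$ is, up to normalization, the clustering measure of Goldblum et al. (2020). Define

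$$\Gamma_\delta(p,k)=\sup\Big\{\inf_g\overline V_g\ :\ \mathcal D\text{ admits } f:\mathcal X\to\mathbb R^p\text{ with }\mathrm{Err}_{k,1}(f)\le\delta\Big\},$$

where $g$ ranges over square-integrable feature maps of all dimensions.

Let $\lambda(\mathcal D)$ be the squared maximal correlation between a sample and its class. This is the least $\lambda$ such that

$$\mathbb E_P\|\mu_g(P)-\mu_g(M)\|^2\le\lambda\,\mathrm{Var}_g(M)\quad\text{for all }g.\tag{2}$$

It suffices to check scalar $g$. The law of total variance gives

$$\inf_g\overline V_g=\frac{1-\lambda(\mathcal D)}{2\lambda(\mathcal D)}.\tag{3}$$

A large pooled CDNV could be caused by a few exceptional classes. Our first proposition, proved in Appendix A, shows that a small $\lambda$ rules out collapse for almost every pair.

**Proposition 1.** *Let $\mathcal X$ be finite and $\lambda=\lambda(\mathcal D)$. For every $g:\mathcal X\to\mathbb R^r$ and $v\ge1$, independent classes $P,P'\sim\mathcal D$ satisfy*

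$$\Pr[V_g^{\rm dir}(P,P')\le v]\le400\,(r+1)\,v\sqrt\lambda,\qquad 
\Pr[V_g(P,P')\le v]\le10^5\,v\sqrt\lambda .$$

## 4 Transfer With and Without Neural Collapse

### 4.1 Transfer Without Collapse

We begin with the main example, constructed in Appendix B.

**Proposition 2.** *For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $p$. There are a finite $\mathcal X$, a class distribution $\mathcal D$ and a map $f:\mathcal X\to\mathbb R^p$ with*

$$\mathrm{Err}_{k,1}(f)\le\delta\quad\text{for all }2\le k\le cp^{3/2},\qquad 
\lambda(\mathcal D)\le\exp\!\Big(-\frac{c\log^2p}{(\log\log p)^3}\Big).$$

By Proposition 1, every feature map has CDNV above $\lambda^{-1/4}$ on a $1-o(1)$ fraction of class pairs. Every map of dimension at most $\lambda^{-1/8}$ has $V^{\rm dir}_g>\lambda^{-1/8}$ on a $1-o(1)$ fraction of pairs. All these powers of $1/\lambda$ are superpolynomial in $p$.

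The obstruction is not pairwise overlap: a sample from one class almost never lies in the support of another. Instead, samples from the same class satisfy parity relations that are nearly invisible to class means. The map $f$ places the samples near the points of a code in which most pairs are at exactly the minimum distance. A small perturbation then breaks these ties according to the parity relations.

The phenomenon persists with several shots.

**Proposition 3.** *There are absolute constants $c,p_0>0$ with the following property. Let $p\ge p_0$, $k\ge2$, $n\ge1$ and $\delta\in(0,1)$, and suppose that $q=\lceil3kn^2/\delta\rceil\le\sqrt p$. Then there are a finite $\mathcal X$, a class distribution $\mathcal D$ and a map $f:\mathcal X\to\mathbb R^p$ with*

$$\mathrm{Err}_{k,n}(f)\le\delta,\qquad\lambda(\mathcal D)\le\exp\!\Big(-\frac{c\log^2p}{(\log\log p)^2\log q}\Big).$$

### 4.2 Many Target Classes Force a Bound on the CDNV

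The next result, proved in Appendix C, shows that Proposition 2 cannot be extended beyond order $p^{3/2}$ classes.

**Proposition 4.** *For every $\delta\in(0,1/4)$ there is $C>0$ such that the following holds for all $p$, all $\mathcal D$ and all measurable $f:\mathcal X\to\mathbb R^p$. If $k\ge Cp^{3/2}$ and $\mathrm{Err}_{k,1}(f)\le\delta$, then some bounded feature map $g=\phi\circ f$ satisfies $\overline V_g\le Cp$.*

To hide class information from second moments, most pairs must be nearly tied at the nearest-neighbor distance. This makes the distribution of suitably centered inner products negatively skewed. Their third moment, however, is always nonnegative. The closest $O(1/k)$ fraction of pairs can make up the difference only when $k=O(p^{3/2})$.

### 4.3 The Threshold

The conclusion of Proposition 4 is nearly optimal, as shown in Appendix D.

**Proposition 5.** *For every $\delta\in(0,1)$ there is $c>0$ such that $\Gamma_\delta(p,k)\ge cp/\log k-1/2$ for all $p\ge1$ and $k\ge2$.*

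Propositions 2, 4 and 5, together with (3), prove (1). In particular, changing $k$ by a constant factor takes $\Gamma_\delta(p,k)$ from superpolynomial to nearly linear in $p$.

## 5 Conclusions

Neural collapse is sufficient for few-shot transfer, but CDNV bounds cannot be improved to a characterization. Below order $p^{3/2}$ target classes, one-shot transfer implies no polynomial bound on the CDNV of any representation. Above that order, it implies a pooled CDNV of $O(p)$ after re-embedding.

The sharp threshold is proved only for one shot. For several shots we have the example of Proposition 3, but no converse. We have not determined the exact growth of $\Gamma_\delta$ below the threshold, or whether $1/4$ is the best constant in Proposition 4. Finally, the examples have small margins. They limit what a general theory can assert, and are not intended as models of trained networks.

## A Proof of Proposition 1

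We may assume that $M$ has full support and that $\lambda>0$, since for $\lambda=0$ all class means coincide.

**Reweighting.** Let $\hat g=(1,g)$, $L=\lambda^{-1/2}$ and $\epsilon\in(0,1)$. For $w:\mathcal X\to(0,\infty)$, put $\Sigma=\mathbb E_M[w\hat g\hat g^\top]+\epsilon I$. Choose $w$ to minimize

$$\log\det\Sigma+L\,\mathbb E_M[w-\log w].$$

A minimizer exists because the first term is bounded below and the second is coercive. With $\ell=\hat g^\top\Sigma^{-1}\hat g$, stationarity gives $w\ell=L(1-w)$. Hence $w\le1$ and $w\ell\le L$. Also,

$$\mathbb E_M[w\ell]=\mathrm{tr}(I-\epsilon\Sigma^{-1})\le r+1.$$

The matrix-valued map $\Phi=w\,\Sigma^{-1/2}\hat g\hat g^\top\Sigma^{-1/2}$ has $\|\Phi\|_F=w\ell$, so $\mathbb E_M\|\Phi\|_F^2\le L(r+1)$. Define

$$Z(P)=\mathbb E_{x\sim P}[1-w(x)]+\|\mu_\Phi(P)-\mu_\Phi(M)\|_F^2 .$$

By (2), $\mathbb E[Z]\le(r+1)(1/L+\lambda L)=2(r+1)\sqrt\lambda$. Put $\kappa^2=1/(100v)$, and call $P$ *typical* if $Z(P)\le\kappa^2$. By Markov's inequality, $P$ and $P'$ are both typical except with probability $400(r+1)v\sqrt\lambda$.

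**Directional CDNV.** Suppose $V_g^{\rm dir}(P,P')\le v$, and fix $u$ with $V_{\langle u,g\rangle}(P,P')\le2v$. Subtract a constant from $\langle u,g\rangle$ to obtain $\varphi=\langle\theta,\hat g\rangle$ with $\mathbb E_M[w\varphi]=0$. The constant is a weighted average of $\langle u,g\rangle$, so $\|\theta\|$ is bounded independently of $\epsilon$.

Let $P$ be typical, and put $s^2=\mu_{\varphi^2}(P)+\epsilon\|\theta\|^2$. The bound on $\mu_\Phi(P)-\mu_\Phi(M)$ gives

$$s^2\ge(1-\kappa)\,\theta^\top\Sigma\theta,\qquad 
|\mu_{w\varphi}(P)|\le\kappa\sqrt{(1+\epsilon)\,\theta^\top\Sigma\theta}\le2\kappa s.$$

By Cauchy–Schwarz, $|\mu_{(1-w)\varphi}(P)|\le\kappa s$. Thus $|\mu_\varphi(P)|\le3\kappa s$. Since $9\kappa^2\le1/10$, this implies

$$\mu_\varphi(P)^2\le10\kappa^2\big(\mathrm{Var}_\varphi(P)+\epsilon\|\theta\|^2\big).$$

The difference $\Delta=\mu_\varphi(P)-\mu_\varphi(P')$ is nonzero and independent of $\epsilon$. If both classes are typical, then

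$$\Delta^2\le20\kappa^2\big(4v\Delta^2+2\epsilon\|\theta\|^2\big)=0.8\,\Delta^2+O(\epsilon).$$

This fails for all sufficiently small $\epsilon$. Fatou's lemma along $\epsilon\to0$ proves the first inequality.

**CDNV.** Suppose $V_g(P,P')\le v$, and let $u$ be a standard Gaussian vector. Replacing $g$ by $\langle u,g\rangle$ multiplies the squared distance between the means by at least $1/4$ with probability at least $0.6$. It multiplies the sum of the variances by at most $10$ with probability at least $0.9$. Hence $V_{\langle u,g\rangle}(P,P')\le40v$ with probability at least $1/2$. Apply the first inequality with $r=1$ and average over $u$:

$$\Pr[V_g(P,P')\le v]\le2\cdot800\cdot40v\sqrt\lambda\le10^5v\sqrt\lambda.\qquad\blacksquare$$

## B Proofs of Propositions 2 and 3

For a product of independent class distributions, $\lambda$ is the maximum of the values for the factors (Witsenhausen, 1975). Indeed, the operator $g\mapsto\mu_g(\cdot)$ is then a tensor product, and each factor preserves both constants and mean-zero functions. In particular, appending an independent random coordinate to every sample does not change $\lambda$.

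We first construct classes that a low-rank kernel can recognize.

**Lemma 1.** *For integers $d\ge2$ and $s,R\ge1$, there is a class distribution on a finite set $\mathcal X_0$ with $\lambda\le2^{2-d}$, and a symmetric kernel $J:\mathcal X_0^2\to[0,\infty)$ of rank at most $r_0=s(2d+1)^{4R+2}$, such that*

$$\nu(J\ne0)\le8s\,e^{-2R^2/d},\qquad(M\otimes M)(J=0)\le2^{-s}.$$

*Proof.* First let $s=1$. A class is indexed by a uniformly random symmetric matrix $A\in\mathbb F_2^{d\times d}$. Its samples are $(a,Aa)$, with $a$ uniform and nonzero. Thus $M$ is uniform on $(\mathbb F_2^d\setminus\{0\})\times\mathbb F_2^d$.

Expand a scalar function as $g(a,b)=\sum_\xi\hat g(a,\xi)(-1)^{\xi\cdot b}$. Then

$$\mu_g(P_A)-\mu_g(M)=\frac1{2^d-1}\sum_{a\ne0,\ \xi\ne0}\hat g(a,\xi)(-1)^{\xi^\top Aa}.$$

As a linear form in $(A_{ij})_{i\le j}$, the expression $\xi^\top Aa$ has the same coefficients as the polynomial $(\xi\cdot z)(a\cdot z)\in\mathbb F_2[z_1,\dots,z_d]$. This polynomial is nonzero and, by unique factorization, determines $\{a,\xi\}$. So every character in the sum is nontrivial and occurs at most twice. By Parseval's identity,

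$$\mathbb E_A\big(\mu_g(P_A)-\mu_g(M)\big)^2\le\frac2{(2^d-1)^2}\sum_{a\ne0,\ \xi\ne0}\hat g(a,\xi)^2\le\frac{2\,\mathrm{Var}_g(M)}{2^d-1}.$$

This proves the bound on $\lambda$.

For $x=(a,b)$ and $x'=(a',b')$, regard the bits as integers and put

$$\omega(x,x')=\sum_{i=1}^d(a_ib_i'-a_i'b_i),\qquad J(x,x')=\prod_{j=-R}^R\big(\omega(x,x')-2j\big)^2 .$$

The kernel $J$ is symmetric because it is even in the antisymmetric kernel $\omega$. It is an entrywise product of $4R+2$ kernels of rank at most $2d+1$, which gives the rank bound. It vanishes exactly when $\omega$ is even and $|\omega|\le2R$. Under $M\otimes M$, the value $\omega$ is even with probability $1/2$.

Under $\nu$, the value $\omega$ is always even, by symmetry of $A$, and it is zero if $a=a'$. If $a\ne a'$, then $(Aa,Aa')$ is uniform on a subspace of dimension $2d-1$. To see this, change basis so that $a,a'$ are the first two basis vectors. Each quadruple with $a\ne a'$ therefore has probability at most

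$$(2^d-1)^{-2}\,2^{1-2d}\le4\cdot2^{-4d}.$$

For uniform bits, $\omega$ is a sum of $d$ independent mean-zero terms in $[-1,1]$. Hoeffding's inequality now gives $\nu(|\omega|>2R)\le8e^{-2R^2/d}$.

For general $s$, take $s$ independent copies and add their kernels. $\blacksquare$

The kernel $-J$ is not positive semidefinite. We can still realize it as an inner product between samples of different *colors* $\tau\in[q]$.

**Lemma 2.** *For every $q\ge2$, there is a map $G:\mathcal X_0\times[q]\to\mathbb R^{q(r_0+1)}$ of constant positive norm with $\langle G(x,\tau),G(x',\tau')\rangle=-J(x,x')$ whenever $\tau\ne\tau'$.*

*Proof.* By the spectral theorem,

$$-J(x,x')=\langle g_1(x),g_1(x')\rangle-\langle g_2(x),g_2(x')\rangle,$$

where the dimensions of $g_1$ and $g_2$ sum to at most $r_0$. The vectors $z_\tau=\sqrt q\,e_\tau-q^{-1/2}\mathbf 1\in\mathbb R^q$ have pairwise inner products $-1$. Take

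$$G(x,\tau)=\big(g_1(x),\ g_2(x)\otimes z_\tau,\ c(x)e_\tau\big),$$

with $c(x)$ chosen to make all norms equal and positive. $\blacksquare$

Pairs of equal color remain uncontrolled. The next code keeps them from being nearest neighbors.

**Lemma 3.** *Let $q\ge2$ and $Q\ge q^2$ be powers of two. There are a finite set $H$, a coloring $\tau:H\to[q]$ and a map $F:H\to\mathbb R^{q^3Q^2}$ of constant norm with the following properties. Call $(h,h')$ tight if $\langle F(h),F(h')\rangle=2$ and $\tau(h)\ne\tau(h')$. For independent uniform $h,h'$:*

1. *The pair is tight with probability at least $1-4/q$.*
2. *With probability at least $1-Q^{-3}$, the pair is tight or $\langle F(h),F(h')\rangle\le1$.*

*Proof.* Let $\mathsf N(z)=z^{Q+1}$ and $\mathrm{Tr}(z)=z+z^Q$ be the norm and trace from $\mathbb F_{Q^2}$ to $\mathbb F_Q$. Fix a nontrivial additive character $\chi:\mathbb F_Q\to\{\pm1\}$. Let

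$$H=\mathbb F_Q\times\mathbb F_{Q^2}\times\mathbb F_Q\times[q].$$

For $h=(\alpha,\beta,\gamma,\tau)$ and $t\in\mathbb F_Q\setminus\{0\}$, define

$$\psi_t(h)=Q^{-1/2}\Big(\chi\big(t(\alpha\mathsf N(z)+\mathrm{Tr}(\beta z)+\gamma)\big)\Big)_{z\in\mathbb F_{Q^2}}\in\mathbb R^{Q^2}.$$

Let $(\alpha_0,\beta_0,\gamma_0)$ be the difference of the first three coordinates of $h$ and $h'$. If $\alpha_0=0$ and $\beta_0\ne0$, then $\langle\psi_t(h),\psi_t(h')\rangle=0$. If $\alpha_0\ne0$, then

$$\alpha_0\mathsf N(z)+\mathrm{Tr}(\beta_0z)+\gamma_0=\alpha_0\mathsf N(z+\beta_0^Q/\alpha_0)+j,\qquad j=\gamma_0+\mathsf N(\beta_0)/\alpha_0 .$$

The norm takes each nonzero value $Q+1$ times, so $\sum_z\chi(t\alpha_0\mathsf N(z))=1-(Q+1)=-Q$. Therefore

$$\langle\psi_t(h),\psi_t(h')\rangle=-\chi(tj).$$

Choose an $\mathbb F_2$-subspace $U=U_1\oplus U_2$ of $\mathbb F_Q$ with $|U_1|=|U_2|=q$. The vector $F(h)$ has one block for each $t\in U\setminus\{0\}$. This block is $\psi_t(h)$ if $t\in U_1\cup U_2$, and $\psi_t(h)\otimes e_\tau$ otherwise. The norm is constant and the dimension is at most $q^3Q^2$. For $\alpha_0\ne0$,

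$$\langle F(h),F(h')\rangle=
\begin{cases}
1-\sum_{t\in U}\chi(tj), & \tau=\tau',\\[2pt]
2-\sum_{t\in U_1}\chi(tj)-\sum_{t\in U_2}\chi(tj), & \tau\ne\tau'.
\end{cases}$$

A character sum over a subspace equals either zero or the size of the subspace. Hence the conclusion of item 2 holds unless $\alpha_0=\beta_0=0$, which has probability $Q^{-3}$.

Given $\alpha_0\ne0$, the element $j$ is uniform, so each sum over $U_i$ is nonzero with probability $1/q$. The pair thus fails to be tight with probability at most $1/Q+1/q+2/q\le4/q$. $\blacksquare$

In both proofs below, we take $R=\lfloor\log p/(20\log\log p)\rfloor$ and choose $d\le2R^2$. For large $p$ we then have $2d+1\le\log^2p$, and so

$$r_0\le s\,p^{2/5}\log^4p.\tag{4}$$

**Proof of Proposition 2.** Let $q$ be the power of two in $[16/\delta,32/\delta)$, and let $Q$ be the largest power of two with $q^3Q^2\le p/2$. Set

$$s=3\log_2Q,\qquad d=\big\lfloor2R^2/\log(32s/\delta)\big\rfloor .$$

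For large $p$, we have $Q\ge q^2$ and $d=\Omega(\log^2p/(\log\log p)^3)$. By (4), we also have $q(r_0+1)\le p/2$.

Take the classes of Lemma 1, and append an independent uniform $h\in H$ to every sample. Then $\lambda\le2^{2-d}$, which gives the stated bound on $\lambda$. Define

$$f(x,h)=\big(F(h),\ \eta\,G(x,\tau(h))\big),\qquad\eta=\frac1{2\|G\|},$$

padded with zeros to dimension $p$. Since $f$ has constant norm, the nearest support point is the one having the largest inner product with the query.

The query and its own support point form a tight pair with $J=0$, except with probability at most $4/q+8se^{-2R^2/d}\le\delta/2$. In that case their inner product is exactly $2$.

Now consider any other support point. Except with probability $Q^{-3}+2^{-s}=2Q^{-3}$, we have $J>0$ and the conclusion of Lemma 3(2) holds. If the pair is tight, its inner product is $2-\eta^2J<2$. Otherwise it is at most $1+1/4$. Therefore

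$$\mathrm{Err}_{k,1}(f)\le\delta/2+2kQ^{-3}\le\delta\qquad\text{for }k\le\delta Q^3/4.$$

Since $Q^2>p/(8q^3)$, this covers all $k\le cp^{3/2}$. $\blacksquare$

**Proof of Proposition 3.** Set $s=\lceil\log_2q\rceil$ and $d=\lfloor2R^2/\log(8sq)\rfloor$. Append an independent uniform color to every sample of Lemma 1, and take $f=G$. By (4), the dimension is at most $p$ for large $p$. The bound on $\lambda$ follows from $\lambda\le2^{2-d}$.

Consider three requirements:

1. Colors are distinct within each support set, and all support colors differ from that of the query.
2. We have $J=0$ between different samples of each support set, and between the query and $S_1$.
3. We have $J>0$ between the query and every other support point.

Each involves at most $kn^2$ pairs, and each pair fails with probability at most $1/q$. So all three hold with probability at least $1-\delta$.

On that event, the features within each support set are orthogonal, so every empirical mean has squared norm $\|G\|^2/n$. The query has inner product zero with the first mean and negative inner product with all the others. It is therefore classified correctly. $\blacksquare$

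## C Proof of Proposition 4

Put $\varepsilon=(1/4-\delta)/2$. Rounding and clipping $f$ gives finite-valued maps converging to $f$ pointwise. Success is defined by strict inequalities, so by Fatou's lemma one of these maps succeeds with probability at least $3/4+\varepsilon$. Replace the samples by their images under this map. We may thus assume that $\mathcal X\subset\mathbb R^p$ is finite, $f$ is the identity, and $M$ has full support.

Let $0<\eta\le\min(1/100,\varepsilon/2)$, to be fixed at the end in terms of $\varepsilon$. Constants in $O(\cdot)$ are absolute. Set

$$r=p+3,\qquad W=\frac2\eta,\qquad\zeta=\Big(\frac{\eta}{W^2\sqrt r}\Big)^3,\qquad\beta=\frac{\eta\zeta}4 .$$

For $C$ large enough in terms of $\eta$, the assumption $k\ge Cp^{3/2}$ gives $(1-\beta)^{k-1}\le\eta$.

**Step 1: local scales.** Let $\rho(x)$ be the least radius of a closed ball about $x$ with $M$-mass at least $\beta$. The open ball of this radius has mass less than $\beta$.

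The $k-1$ competing support points are independent draws from $M$. Except with probability $\eta$, one of them lies in the closed ball about the query. Hence

$$\nu\big(\|x-y\|<\rho(x)\big)\ge3/4+\varepsilon-\eta.$$

Call $(x,y)$ *close* if $\|x-y\|^2<\rho(x)\rho(y)$. A pair is close if its distance is below both radii, and only if its distance is below at least one of them. Since $\nu$ is symmetric,

$$\nu(\text{close})\ge1/2+2\varepsilon-2\eta,\qquad(M\otimes M)(\text{close})\le2\beta .$$

Let $Y$ consist of those $x$ with $\rho(x)>0$ and $M\{y:(x,y)\text{ close}\}\le2\beta/\eta$. The second condition excludes mass at most $\eta$, and both points of a close pair have positive radius. Thus

$$\nu\big(x,y\in Y\text{ and }(x,y)\text{ close}\big)\ge1/2+2\varepsilon-4\eta.\tag{5}$$

In particular, $M(Y)\ge1/2$.

In the rest of this step and in Steps 2–4, expectations and $L^j$ norms refer to independent draws from $M$ conditioned on $Y$. A kernel $K$ acts by $(K\varphi)(x)=\mathbb E_y[K(x,y)\varphi(y)]$. Its trace is $\mathbb E[K(x,x)]$, and its Hilbert–Schmidt norm is $\|K\|_2$. Define

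$$N(x,y)=1-\frac{\|x-y\|^2}{\rho(x)\rho(y)}\qquad(x,y\in Y).$$

This kernel has rank at most $r$, is at most $1$, and equals $1$ on the diagonal. It is positive exactly on close pairs, so $\Pr_y[N(x,y)>0]\le\zeta$ for every $x\in Y$. Its quadratic form is nonnegative on the hyperplane $\mathbb E[\varphi/\rho]=0$, where it equals

$$(\mathbb E\varphi)^2+2\big\|\mathbb E[\varphi(x)\,x/\rho(x)]\big\|^2.$$

**Step 2: balancing the rows.** Write $N=B-A$, with $A=N_-+\zeta$ and $B=N_++\zeta$. On the simplex $\{w\ge0:\mathbb Ew=1\}$, send $w$ to the function proportional to

$$\frac1{Aw+\eta\langle w,Aw\rangle}$$

that has mean one. This map is continuous because $A\ge\zeta$, so Brouwer's theorem gives a fixed point $w>0$. Put $a=\langle w,Aw\rangle$. The function $w\,(Aw+\eta a)$ is constant, and taking its mean shows that

$$w(x)(Aw)(x)=a\big(1+\eta-\eta w(x)\big).\tag{6}$$

The left side is positive, so $w\le W$. Consequently,

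$$0\le w(x)(Bw)(x)\le2\zeta W^2\le\eta/(8r).\tag{7}$$

Let $T(x,y)=w(x)w(y)N(x,y)$. Its trace is $\mathbb Ew^2\ge1$ and its rank is at most $r$, so it has an eigenvalue at least $1/r$. Every eigenvalue is at most $\max_x\mathbb E_y|T(x,y)|$. By (6) and (7),

$$1/r\le(1+\eta)a+\eta/(8r).$$

Thus $a\ge1/(2r)$, and the quantity in (7) is at most $\eta a$. Define

$$m=-\mathbb E[T],\qquad u(x)=-\mathbb E_y[T(x,y)]/m .$$

Equations (6) and (7) now give $m\ge(1-\eta)a>0$, $\mathbb Eu=1$ and $|u|\le1+3\eta$.

**Step 3: a centered inner product.** We claim that

$$t(x,y)=T(x,y)/m+u(x)u(y)$$

is positive semidefinite. For any $\varphi$, put $\varphi_0=\varphi-\mathbb E[u\varphi]$. Then

$$\langle\varphi_0,T1\rangle=0,\qquad\langle1,T1\rangle=-m,\qquad m\langle\varphi,t\varphi\rangle=\langle\varphi_0,T\varphi_0\rangle.$$

If the last quantity were negative, $T$ would be negative definite on the two-dimensional span of $1$ and $\varphi_0$. This is impossible because $T$, like $N$, is nonnegative on a hyperplane.

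We have $\mathbb E[t]=0$. By the Schur product theorem, the entrywise cube satisfies $\mathbb E[t^3]\ge0$. Since $u$ lies in the range of $T$, the rank of $t$ is at most $r$. Its trace is at least $1/m$, so

$$\|t\|_2\ge\sigma:=\frac1{m\sqrt r}.$$

**Step 4: the third moment.** Let $b=(1+3\eta)^2$ and $z=(t-b)_+$. Then $z\le T_+/m$, and hence

$$\|z\|_3\le W^2\zeta^{1/3}/m=\eta\sigma.$$

Because $\mathbb E[t^3]\ge0$,

$$\sigma\le\|t\|_3\le2^{1/3}\|t_+\|_3\le2^{1/3}(b+\eta\sigma).$$

It follows that $\sigma\le2$. Thus $1/m\le2\sqrt r$ and $\|z\|_3\le2\eta$.

Now use the identity $(t-b)(t+b)^2=t^3+bt^2-b^2t-b^3$. With Hölder's inequality, it gives

$$b\,\mathbb E[t^2]-b^3\le\mathbb E\big[z(z+2b)^2\big]\le\|z\|_3(\|z\|_3+2b)^2=O(\eta).$$

Therefore $\mathbb E[t^2]\le1+O(\eta)$, and

$$\mathbb E[(1+t)^2]\le2+O(\eta).\tag{8}$$

**Step 5: the new feature map.** Let $K=(1+t)^2$ entrywise on $Y\times Y$, and $K=0$ elsewhere. This kernel is positive semidefinite, so $K(x,y)=\langle g(x),g(y)\rangle$ for some feature map $g$. By (8), $\mathbb E_{M\otimes M}[K]\le2+O(\eta)$.

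On $Y$, the function $1+3\eta-u$ is nonnegative with mean $3\eta$. So $u\ge1-\sqrt\eta$ outside a set of mass at most $3\sqrt\eta$. A close pair in $Y$ that avoids this set has $T>0$. It therefore has $t\ge(1-\sqrt\eta)^2$ and $K\ge4-O(\sqrt\eta)$. Since $K\ge0$ everywhere, (5) gives

$$\mathbb E_\nu[K]\ge2+8\varepsilon-O(\sqrt\eta).$$

Fix $\eta$ to be a sufficiently small multiple of $\varepsilon^2$. Then

$$\mathbb E_{P,P'}\|\mu_g(P)-\mu_g(P')\|^2=2\big(\mathbb E_\nu[K]-\mathbb E_{M\otimes M}[K]\big)\ge8\varepsilon.$$

Finally, $\|g(x)\|^2\le(1+W^2/m+b)^2=O(p/\eta^4)$ for every $x$. Hence $\overline V_g=O\big(p/(\varepsilon\eta^4)\big)$. $\blacksquare$

## D Proof of Proposition 5

Let $\gamma=\delta/4$ and $a=(8\log(2k/\delta)/p)^{1/4}$. If $a>\gamma$, then $p/\log k$ is bounded in terms of $\delta$, and the claim is trivial for small $c$. So assume $a\le\gamma$.

Index the classes by a uniform $\theta\in\{\pm1\}^p$. To draw a sample, first draw

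$$\xi=\begin{cases}a&\text{with probability }1-\gamma,\\-a(1-\gamma)/\gamma&\text{with probability }\gamma.\end{cases}$$

Then draw $x\in\{\pm1\}^p$ with independent coordinates of means $\xi\theta_i$. Let $f$ be the identity.

The marginal $M$ is uniform, and for every $I\subseteq[p]$,

$$\mathbb E\Big[\prod_{i\in I}x_i\ \Big|\ \theta\Big]=\mathbb E\big[\xi^{|I|}\big]\prod_{i\in I}\theta_i.$$

We have $\mathbb E\xi=0$, and $|\mathbb E\xi^j|\le\mathbb E\xi^2\le a^2/\gamma$ for $j\ge2$. Parseval's identity gives

$$\lambda(\mathcal D)\le\frac{a^4}{\gamma^2}=\frac{128\log(2k/\delta)}{\delta^2p}.$$

With probability at least $1-\delta/2$, both the query and its own support point have $\xi=a$. Their inner product is then a sum of $p$ independent signs of mean $a^2$. The inner product of the query with any other support point is a sum of $p$ independent unbiased signs. Hoeffding's inequality at the threshold $pa^2/2$ gives

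$$\mathrm{Err}_{k,1}(f)\le\delta/2+k\,e^{-pa^4/8}=\delta.$$

The claim follows from (3). $\blacksquare$
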